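# Sharp limits for Fast Diagonalization as an inexact local solver in discontinuous Galerkin IETI-DP methods

Claude

*Autonomous unpublished manuscript*

Montardini, Sangalli, Schneckenleitner, Takacs and Tani have proposed a IETI-DP solver for discontinuous Galerkin discretizations whose local problems are preconditioned by Fast Diagonalization. We determine how far this approach can be improved for the Poisson problem on square patches, with splines of degree $p$ and maximum smoothness on nested uniform grids. Let $\delta$ be the penalty parameter and $\rho\ge2$ the ratio of neighboring grid sizes. For two patches and sufficiently fine grids, their local preconditioner yields a condition number of order $\delta\rho$. For fixed $p$ and $\delta$, the best possible order is $\rho^{2/3}$ among all sums of two Kronecker products, and $\rho^{1/2}$ among all matrices that are diagonal in some tensor-product basis. For fixed $\rho$ and $\delta\sim p^2$, these classes cannot do better than $p^{4/3}$ and $p$. The lower bounds also hold for the overall solver, however the other blocks of its block-diagonal preconditioner are chosen. For fixed $p$, we further obtain the worst-case condition number of the original multi-patch solver up to constants. It grows like $\log^2(1/h)$ in the grid size $h$, and like $\log(1/h)$ after rescaling one mass term.

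## 1 Introduction

Dual-Primal IsogEometric Tearing and Interconnecting (IETI-DP) methods, cf. [6], are substructuring solvers for multi-patch Isogeometric Analysis. Patches with non-matching grids can be coupled by the Symmetric Interior Penalty discontinuous Galerkin (SIPG) method. Each local space is then enlarged by copies of the neighboring trace spaces, cf. [4, 5]. For exact local solvers and vertex values as primal degrees of freedom, the condition number bound in [15] depends neither on the penalty parameter $\delta$ nor on the ratio $\rho$ of neighboring grid sizes.

The Fast Diagonalization (FD) method [8, 13] needs far less memory than a sparse factorization. It has been used within IETI-DP for conforming discretizations in [16] and for SIPG discretizations in [9]. In [9], the copies of the trace spaces are split off by an $L^2$-projection. The part of the penalty that survives this splitting is dropped, so that a sum of two Kronecker products remains. The main result [9, Theorem 4.5] bounds the condition number by $C(1+\log(H/h))^2$, where $H$ is the patch size. The authors observe that their analysis is not robust in the spline degree $p$, and their experiments suggest that it cannot be. All numbered references to [9] are to the arXiv version of June 2022.

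This leaves open whether a better tensor-product matrix could capture the dropped term. We show that it can do so only in part. For two patches, $\rho\ge2$ and sufficiently fine grids, the local condition number on the finer patch has exactly the following orders (Theorem 4.8).

| Matrix used on the patch | $\rho\to\infty$; $p,\delta$ fixed | $\delta\to\infty$; $p,\rho$ fixed | $p\to\infty$; $\delta\sim p^2$, $\rho$ fixed |
|---|---|---|---|
| Choice from [9] | $\rho$ | $\delta$ | $p^2$ |
| Best sum of two Kronecker products | $\rho^{2/3}$ | $\delta^{1/2}$ | $p^{4/3}$ |
| Best matrix that a change of basis in the normal direction makes block-diagonal | $\rho^{1/2}$ | $\delta^{1/3}$ | $p$ |

The last class contains every matrix that is diagonal in a tensor-product basis, and such matrices attain the first two entries of its row. The lower bounds allow dense factors and bases that depend arbitrarily on all parameters. The upper bounds come from explicit preconditioners.

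Our second result concerns the original solver on rectangles composed of unit squares. Let $\Lambda=1+\log(1/h)$ for the finest grid size $h$, and let $\alpha\in(0,1]$ be the weight of the mass term on floating patches. For fixed $p$, the worst-case condition number is of order
$$(1+\alpha\Lambda)\big(\Lambda+\delta\rho(1+\log\rho)\big)$$
(Theorem 5.3). Hence the estimate from [9] requires $\rho$ to be bounded. In that case it is sharp for the value $\alpha=1$ used there, while $\alpha=1/\Lambda$ removes exactly one logarithm.

Kronecker preconditioners are often constructed by approximation in the Frobenius norm, cf. [18, 19]. The best condition number that a single Kronecker product can achieve for a given matrix is studied in [7]. Closest in spirit to our first result are the negative results for multilevel Toeplitz matrices, cf. [10], which concern prescribed matrix algebras. Here, the diagonalizing basis is free and need not be orthogonal. The sharpness of the squared logarithm for conforming FETI-DP with exact solvers is due to Brenner [2], and the logarithmic test functions in Section 5 are of a kind that is standard for such bounds.

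Section 2 fixes the discretization and provides univariate test functions. Section 3 recalls the solver and defines the classes of local preconditioners. Their optimal condition numbers are derived in Section 4. Section 5 treats the dependence of the original solver on the grid size, and Section 6 contains concluding remarks.

## 2 Preliminaries

We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$, and $a\lesssim_p b$ if $c$ may depend on $p$ only. The symbols $\eqsim$ and $\eqsim_p$ denote two-sided bounds. Symmetric matrices are identified with their quadratic forms. The $L^2$-norm is $\|\cdot\|$, and the $H^1$-seminorm on a patch is $|\cdot|_1$.

### 2.1 The model problem and its discretization

We consider the Poisson problem with homogeneous Dirichlet conditions on a rectangle $\Omega$ composed of unit squares $\Omega^{(k)}$. For $h\in\{\frac12,\frac14,\dots\}$, let $S_h$ be the space of $C^{p-1}$ splines of degree $p\ge1$ on the uniform grid of size $h$ on $(0,1)$, and let $S_h^0:=S_h\cap H_0^1(0,1)$. The space $V^{(k)}$ consists of the functions in $S_{h_k}\otimes S_{h_k}$ on $\Omega^{(k)}$ that vanish on $\partial\Omega$.

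For each edge $\Gamma^{(k,\ell)}$ shared with a patch $\Omega^{(\ell)}$, let $V^{(k,\ell)}$ be the trace of $V^{(\ell)}$, called an artificial interface. On $V_e^{(k)}:=V^{(k)}\times\prod_\ell V^{(k,\ell)}$, with elements $(u,w)=(u^{(k)},(u^{(k,\ell)})_\ell)$, we define
$$d^{(k)}(u,w):=|u|_1^2+\sum_\ell\sigma_{k\ell}\|w_\ell-u\|^2_{\Gamma^{(k,\ell)}},\qquad \sigma_{k\ell}:=\frac{\delta}{\min\{h_k,h_\ell\}},$$
$$a_e^{(k)}(u,w):=d^{(k)}(u,w)+\sum_\ell\int_{\Gamma^{(k,\ell)}}\partial_nu\,(w_\ell-u)\,\mathrm ds .$$
The SIPG form on $V:=\prod_kV^{(k)}$ is $\sum_ka_e^{(k)}$, where $u^{(k,\ell)}$ is the trace of $u^{(\ell)}$. Throughout the paper, we use the usual scaling of the penalty.

**Assumption 1.** We have $\delta\ge\delta_0p^2$, where $\delta_0\ge2$ is an absolute constant large enough for the results of [15] to apply.

Polynomials $q$ of degree $p-1$ satisfy $q(0)^2\le p^2h^{-1}\|q\|^2_{L^2(0,h)}$. Hence $\|\partial_nu\|^2_{\partial\Omega^{(k)}}\le2p^2h_k^{-1}|u|_1^2$, and therefore
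$$\tfrac12d^{(k)}\le a_e^{(k)}\le\tfrac32d^{(k)}.\tag{1}$$

### 2.2 Univariate splines

On $H^1(0,1)$, we use the quadratic forms
$$M(g):=\|g\|^2,\qquad K(g):=\|g'\|^2,\qquad E(g):=g(0)^2,\qquad Q_t:=t^2M+K\quad(t\ge1).$$
Integrating $((1-y)g^2)'$ gives $E\le M+2\sqrt{MK}$. From this, and by integrating $(g^2)'$, we obtain
$$E(g)^2\le9M(g)Q_1(g),\qquad tE\le2Q_t,\qquad E(g)\le2\sqrt{M(g)K(g)}\ \text{ if }g(1)=0.\tag{2}$$

**Lemma 2.1.** *Let $1\le t\le p/h$.*

*(a) There is a linear map $R_h:H_0^1\to S_h^0$ with $\|(R_hf)'\|\le\|f'\|$ and $\|f-R_hf\|\le\frac h\pi\|f'\|$.*

*(b) There is $g_t\in S_h$ with $g_t(0)=1$, $g_t(1)=0$, $M(g_t)\le1/t$ and $K(g_t)\le t$. We can take $g_1(y)=1-y$.*

*(c) There is $f_t\in S_h^0$ with $M(f_t)=1$ and $K(f_t)\eqsim t^2$.*

*(d) For a grid size $\eta$ with $2h\le\eta\le1/(2p)$, there is $f_*\in S_h^0$ that is $L^2$-orthogonal to $S_\eta^0$ and satisfies $M(f_*)=1$ and $K(f_*)\eqsim\eta^{-2}$.*

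*Proof.* (a) Let $Z$ be the $L^2$-projection onto the maximally smooth splines of degree $p-1$ on the same grid. By [12, Theorem 1], $\|v-Zv\|\le\frac h\pi\|v'\|$ for all $v\in H^1$. Set $R_hf(x):=\int_0^xZf'$, which vanishes at $1$ since $Z$ preserves mean values. For $e:=f-R_hf$ and $v(x):=\int_0^xe$, we have $\|e\|^2=-(e',v-Zv)\le\frac h\pi\|f'\|\|e\|$.

(b) Take $g_t(y)=(1-y/a)_+^q$ with $t/2\le q/a\le t$. For $t\le p$, we use $a=1$ and $q=\lfloor t\rfloor$. Otherwise, we use $q=p$ and a power of two $a\in[h,1]$. Then $M(g_t)=a/(2q+1)$ and $K(g_t)=q^2/((2q-1)a)$.

(c) The values of $\|f'\|/\|f\|$ on $S_h^0\setminus\{0\}$ form an interval. For $f=R_h\sin(\pi\,\cdot)$, the value is at most $\pi/(1-h)\le2\pi$. For $f(x)=(1-\frac{x}{2h})_+^p-(1-\frac xh)_+^p$, we have $M(f)\le h/p$ and $f(h/p)\ge\frac12-\frac1e>\frac18$. Thus $K(f)\ge p/(64h)$, and the value is at least $p/(8h)$. Choose the point of the interval nearest to $t$.

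(d) Let $m:=\dim S_\eta^0+1=\eta^{-1}+p-1$, so that $mh\le\frac34$. On the span of $\sin(j\pi x)$, $1\le j\le m$, part (a) gives $\|R_hf\|\ge\frac14\|f\|$ and $\|(R_hf)'\|\le m\pi\|f\|$. The image of this span has dimension $m$. It therefore contains a normalized $f_*\perp S_\eta^0$, and $\|f_*'\|\le4m\pi\le6\pi/\eta$. Conversely, $1\le\|f_*-R_\eta f_*\|\le\frac\eta\pi\|f_*'\|$. ∎

Let $\pi_h$ be the $L^2$-projection onto $S_h^0$. The standard inverse inequality, also applied to $\pi_h(f-R_hf)$, gives
$$K\lesssim_ph^{-2}M\ \text{ on }S_h,\qquad K(\pi_hf)\lesssim_pK(f)\ \text{ for }f\in H_0^1.\tag{3}$$

## 3 The IETI-DP solver

### 3.1 The overall solver

We follow [9]. The primal degrees of freedom are the corner values of the functions $u^{(k)}$, each identified with its copies on the artificial interfaces. Let $V_\Delta^{(k)}\subseteq V_e^{(k)}$ be the subspace where all components vanish at the corners, and let $A^{(k)}_{\Delta\Delta}$ represent $a_e^{(k)}$ on it. The matrix $\Psi$ extends primal values with minimal energy $A:=\sum_ka_e^{(k)}$.

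A vector $\underline x=(\underline u_\Delta,\underline u_\Pi)$ represents the function $u_\Delta+\Psi\underline u_\Pi$. The matrix $\widetilde B$ maps $\underline x$ to the B-spline coefficients of the differences
$$j_{k\ell}:=u^{(k)}|_{\Gamma^{(k,\ell)}}-u^{(\ell,k)}\in S^0_{h_k}.$$
It has full row rank, and its kernel represents $V$. The system matrix is
$$\mathcal A=\begin{pmatrix}\widetilde A&\widetilde B^\top\\ \widetilde B&0\end{pmatrix},\qquad \widetilde A:=\operatorname{diag}\big(A^{(1)}_{\Delta\Delta},A^{(2)}_{\Delta\Delta},\dots,\Psi^\top A\Psi\big),$$
and we set $F:=\widetilde B\widetilde A^{-1}\widetilde B^\top$. We consider preconditioners with symmetric positive definite blocks,
$$\mathcal P=\operatorname{diag}(N^{-1},P_\lambda),\qquad N^{-1}=\operatorname{diag}(P^{(1)},P^{(2)},\dots,P_\Pi).$$
The condition number $\kappa(\cdot)$ is the ratio of the largest to the smallest modulus of the eigenvalues.

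In [9], $P_\Pi=(\Psi^\top A\Psi)^{-1}$, and $P_\lambda$ is the scaled Dirichlet preconditioner $\widehat M_{\rm sD}$ built from the forms $d^{(k)}$. It is characterized by
$$4\,\widehat M_{\rm sD}(\widetilde B\underline x)=\sum_k\Big(|\mathcal H_k|_1^2+\sum_\ell\sigma_{k\ell}\|j_{k\ell}+j_{\ell k}\|^2\Big),\tag{4}$$
where $\mathcal H_k\in V^{(k)}$ has the traces $j_{k\ell}$ and minimal seminorm.

### 3.2 The local preconditioners

An additive Schwarz preconditioner with one solve on the patch and one on the artificial interfaces has the form
$$(P^{(k)})^{-1}(u,w)=b(u)+b_2(w-Lu),\qquad (u,w)\in V_\Delta^{(k)}.\tag{5}$$
Here $b$ is a positive definite form on $V^{(k)}$, $b_2$ is a positive definite form on the artificial interfaces, and $u\mapsto(u,Lu)\in V_\Delta^{(k)}$ is a linear extension. The choice in [9] is
$$b(u)=|u|_1^2+\alpha_k\|u\|^2,\qquad b_2(w)=\sum_\ell\sigma_{k\ell}\|w_\ell\|^2,\tag{6}$$
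and $L_\ell u$ is the $L^2$-projection of the trace onto $V^{(k,\ell)}$ with its corner coefficients deleted. Moreover, $\alpha_k=0$ on patches with a Dirichlet edge, and $\alpha_k=\alpha$ on the other, floating, patches. We allow $0<\alpha\le1$, while [9] takes $\alpha=1$.

In Section 4, the following configuration is assumed.

**Assumption 2.** The patch $\Omega^{(1)}=(0,1)^2$ has grid size $h$. Its lower edge $\Gamma$ is shared with a patch $\Omega^{(2)}$ of grid size $\eta=\rho h$, where $\rho\ge2$. Its upper edge lies on $\partial\Omega$ or is shared with a patch of grid size at most $h$. The grids are so fine that $\delta\rho\,\eta\le1$.

The *two-patch case* is the one where $\Omega$ consists of $\Omega^{(1)}$ and $\Omega^{(2)}$ only. We write $V^{(1)}=\overline X\otimes Y$ and distinguish three classes of positive definite forms $b$ on this space.

- The Sylvester class $\mathcal S$ contains all $b=A_1\otimes B_1+A_2\otimes B_2$ with symmetric factors.
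- The class $\mathcal T$ contains all $b$ that are diagonal in some tensor-product basis.
- The class $\mathcal N$ contains all $b$ for which $Y$ has a basis $(z_j)$ such that the spaces $\overline X\otimes z_j$ are mutually $b$-orthogonal.

The FD method rests on the inclusion $\mathcal S\subseteq\mathcal T$, and clearly $\mathcal T\subseteq\mathcal N$. With
$$\beta:=\delta\rho,\qquad\omega:=\max\{p,\ p^2\rho/\delta\},$$
the optimal condition numbers will turn out to be
$$\kappa_{\mathcal S}:=\min\{\beta^{2/3},(\beta\omega)^{1/2}\},\qquad \kappa_{\mathcal T}:=\min\{\beta^{1/2},(\beta\omega)^{1/3}\}.\tag{7}$$

## 4 Convergence analysis

We begin with eigenvalue bounds of the type given in [11]. They do not use Assumption 2. Let $\nu_{\max}$ and $\nu_{\min}$ be the largest and the smallest modulus of the eigenvalues of $\mathcal{PA}$.

**Lemma 4.1.** *(a) We have $\widetilde A\le\nu_{\max}N$ and $\widetilde B^\top P_\lambda\widetilde B\le\nu_{\max}^2N$.*

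*(b) We have $\nu_{\min}N\le\widetilde A$ on $\ker\widetilde B$.*

*(c) Let $\mu,\gamma\ge1$. If $N\lesssim\mu\widetilde A$, $\widetilde A\lesssim\gamma N$, $\widetilde B^\top P_\lambda\widetilde B\lesssim\gamma^2N$ and $P_\lambda^{-1}\lesssim F$, then $\kappa(\mathcal{PA})\lesssim\mu\gamma$. The same holds with $\lesssim_p$ throughout.*

*Proof.* (a) The blocks of $\mathcal P^{1/2}\mathcal A\mathcal P^{1/2}$ have norm at most $\nu_{\max}$.

(b) If there are $m$ Lagrange multipliers, then $\mathcal{PA}$ is regular and has exactly $m$ negative eigenvalues. Let $0\ne\underline x\in\ker\widetilde B$. On the $(m+1)$-dimensional space of all $(c\underline x,\underline\lambda)$, the Rayleigh quotient is at most $\widetilde A(\underline x)/N(\underline x)$. By the min-max principle, so is the smallest positive eigenvalue.

(c) Adding the norms of the blocks gives $\nu_{\max}\lesssim\gamma$. Let $(\underline x,\underline\lambda)$ be an eigenvector with eigenvalue $\nu$. If $\nu>0$, then $\nu N(\underline x)=\widetilde A(\underline x)+\nu^{-1}P_\lambda(\widetilde B\underline x)$ with $\underline x\neq0$, so $\nu\gtrsim1/\mu$. If $\nu=-t<0$, then $\widetilde B(\widetilde A+tN)^{-1}\widetilde B^\top\underline\lambda=tP_\lambda^{-1}\underline\lambda$ with $\underline\lambda\ne0$. Hence $t(1+t\mu)\gtrsim1$, which gives $t\gtrsim1/\mu$. ∎

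For the rest of this section, we set
$$X:=S_h^0,\qquad W:=S_\eta^0\subset X,\qquad\tau:=1/\eta,\qquad\sigma:=\delta/h=\beta\tau,\qquad T:=\omega\tau .$$
The assumptions imply $2p\le\beta\le\tau\le T\le p/h$. The form $\Theta(f):=\|f-\pi_\eta f\|^2$ on $X$ satisfies
$$\Theta\le M,\qquad\tau^2\Theta\le K\tag{8}$$
by Lemma 2.1(a). Eliminating the artificial interface on $\Gamma$ leads to the form
$$s:=K\otimes M+M\otimes K+\sigma\,\Theta\otimes E\qquad\text{on }X\otimes Y.$$
Its third term is the one omitted in (6).

### 4.1 Lower bounds

Let $P^{(1)}$ be of the form (5), with $L$, $b_2$ and all other blocks of $\mathcal P$ arbitrary. Let $\kappa$ denote either $\kappa(P^{(1)}A^{(1)}_{\Delta\Delta})$ or $\kappa(\mathcal{PA})$. A *slice* of $b$ is a form $g\mapsto c\,b(f\otimes g)$ on $Y$, where $c>0$ and $0\ne f\in X$. Four slices suffice for the lower bounds.

**Lemma 4.2.** *There are slices $D_-,D_0,D_*,D_+$ of $b$ such that*
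$$\begin{aligned}Q_1&\lesssim D_-\lesssim\kappa Q_1,&\qquad Q_\tau&\lesssim D_0\lesssim\kappa Q_\tau,\\ Q_\tau+\sigma E&\lesssim D_*\lesssim\kappa(Q_\tau+\sigma E),&\qquad T^2M&\lesssim D_+\lesssim\kappa Q_T.\end{aligned}$$

*Proof.* First let $\kappa=\kappa(\mathcal{PA})$. Take $f\in X$ with $M(f)=1$ and $K(f)\eqsim t^2$, where $1\le t\le p/h$, and put $D_f(g):=\nu_{\max}b(f\otimes g)$. The function $u=f\otimes g$ vanishes on the two lateral edges. Lemma 4.1(a), applied to $(u,Lu)$, and (1) give $s(u)\le d^{(1)}(u,Lu)\le2D_f(g)$.

For the converse, we extend $u$ to a function in $V$. On the upper neighbor, if there is one, we use $g(1)f(x)g_t(y-1)$. Its energy is $\lesssim t\,g(1)^2\lesssim Q_t(g)$ by the mirror image of (2). On all other patches, we use zero. The only jump is $g(0)f$ on $\Gamma$. This gives $\underline x\in\ker\widetilde B$ with $\underline u_\Pi=0$, $N(\underline x)\ge b(u)$ and $\widetilde A(\underline x)\lesssim Q_t(g)+\sigma E(g)$. With Lemma 4.1(b), we arrive at
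$$Q_t+\sigma\Theta(f)E\lesssim D_f\lesssim\kappa(Q_t+\sigma E).\tag{9}$$
If $f\in W$ and $t\le p\tau$, we can instead use $g(0)f(x)g_t(-y)$ on $\Omega^{(2)}$, with $g_t\in S_\eta$. Then there is no jump, and
$$Q_t\lesssim D_f\lesssim\kappa Q_t.\tag{10}$$
For the local condition number, the same argument applies with the extreme eigenvalues of $P^{(1)}A^{(1)}_{\Delta\Delta}$ and the part of $\underline x$ on the first patch.

We obtain $D_-$ and $D_0$ from (10) with $f_1,f_\tau\in W$, and $D_*$ from (9) with $f_*$, for which $\Theta(f_*)=1$. If $\omega=p$, we obtain $D_+$ from (10) with $f_T\in W$. Otherwise, let $t=p/h$, take $f=f_t\in X$ and set $D_+:=(T/t)^2D_f$. Since $\sigma T=t^2$ in this case, (9) and (2) give $T^2M\lesssim D_+\lesssim\kappa(Q_T+TE)\lesssim\kappa Q_T$. ∎

The difference $g_t-g_\tau$ vanishes at $0$ and is therefore not penalized. So, for $R\ge1$,
$$D_*(g_t-g_\tau)\lesssim\kappa\tau R\qquad\text{if }\ \tau/R\le t\le\tau R\ \text{ and }\ 1\le t\le p/h.\tag{11}$$

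The next proof shows that a single basis vector has to carry the penalty. Its $L^2$-norm and its $H^1$-norm must then both be small, which the trace inequality forbids.

**Lemma 4.3.** *If $b\in\mathcal N$, then $\kappa\gtrsim\kappa_{\mathcal T}$.*

*Proof.* All slices are diagonal in one basis $(z_j)$ of $Y$. Let $z_0$ maximize the ratio $D_*(z_j)/D_0(z_j)$. For $j\ne0$, the span of $z_0$ and $z_j$ contains some $g\ne0$ with $g(0)=0$. Hence
$$\frac{D_*(z_j)}{D_0(z_j)}\le\frac{D_*(g)}{D_0(g)}\lesssim\kappa\qquad(j\neq0).$$
Let $Jg$ be the $z_0$-component of $g$, and let $\varphi(g):=(Jg)(0)$. Deleting components does not increase any slice. Thus
$$\sigma\big(1-\varphi(g_\tau)\big)^2\lesssim D_*(g_\tau-Jg_\tau)\lesssim\kappa D_0(g_\tau)\lesssim\kappa^2\tau,$$
and, for $t$ as in (11),
$$\sigma\,\varphi(g_t-g_\tau)^2\lesssim D_*(J(g_t-g_\tau))\le D_*(g_t-g_\tau)\lesssim\kappa\tau R.$$
Since $\sigma=\beta\tau$, there is an absolute constant $C\ge1$ with
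$$\big(1-\varphi(g_t)\big)^2\le C\kappa(\kappa+R)/\beta .$$

Choose $R:=\beta/(8C\kappa)$. If $R<\kappa$, then $\kappa\gtrsim\beta^{1/2}$ and we are done. Otherwise, $1\le R\le\tau$, and $\varphi(g_t)\ge\frac12$ for all $t$ as in (11). In particular, $z_0(0)\ne0$. With $v:=z_0/z_0(0)$, we have $Jg_t=\varphi(g_t)v$, and so $D(v)\le4D(g_t)$ for every slice $D$.

We apply this to $D_-$ with $t=\tau/R$, and to $D_+$ with $t=\tau R'$, where $R':=\min\{R,\omega\}$. This yields
$$Q_1(v)\lesssim\frac{\kappa\tau}{R},\qquad M(v)\lesssim\frac{\kappa}{\tau R'}.$$
By (2), $1=E(v)^2\lesssim\kappa^2/(RR')$. If $R'=R$, this means $\kappa^4\gtrsim\beta^2$. If $R'=\omega$, it means $\kappa^3\gtrsim\beta\omega$. ∎

**Lemma 4.4.** *If $b\in\mathcal S$, then $\kappa\gtrsim\kappa_{\mathcal S}$.*

*Proof.* We may assume $\kappa\le\beta$. All slices lie in the span of $B_1$ and $B_2$, so $D_-$, $D_*$ and $D_+$ are linearly dependent. As they are positive definite, one of them is a combination of the other two with coefficients $\xi,\zeta\ge0$. Below, $f_\tau\in S_h^0$ is used as an element of $Y$.

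*Case 1: $D_*=\xi D_-+\zeta D_+$.* Evaluation at $f_\tau$ gives $\xi\tau^2+\zeta T^2\lesssim\kappa\tau^2$, that is, $\xi\lesssim\kappa$ and $\zeta\lesssim\kappa/\omega^2$. Let $R:=\kappa^{1/2}$ and $R':=\min\{R,\omega\}$. By (11),
$$\begin{aligned}\xi D_-(g_\tau)&\le2D_*(g_\tau-g_{\tau/R})+2\xi D_-(g_{\tau/R})\lesssim\kappa\tau R+\kappa^2\tau/R,\\ \zeta D_+(g_\tau)&\le2D_*(g_\tau-g_{\tau R'})+2\zeta D_+(g_{\tau R'})\lesssim\kappa\tau R+\kappa^2\tau/R'.\end{aligned}$$
The left-hand sides add up to $D_*(g_\tau)\gtrsim\beta\tau$. Hence $\beta\lesssim\kappa^{3/2}+\kappa^2/\omega$, which is the claim.

*Case 2: $D_+=\xi D_-+\zeta D_*$.* By (2), $Q_1(g_T)\gtrsim T$. Evaluation at $g_T$ thus gives $\xi T+\zeta\sigma\lesssim\kappa T$, that is, $\xi\lesssim\kappa$ and $\zeta\lesssim\kappa\omega/\beta$. Evaluation at $g_1$, together with $\beta\le\tau$, gives
$$\omega^2\tau^2\lesssim\xi\kappa+\zeta\kappa(\tau^2+\sigma)\lesssim\kappa^2\omega\tau^2/\beta .$$
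So $\kappa^2\gtrsim\beta\omega$.

*Case 3: $D_-=\xi D_++\zeta D_*$.* Evaluation at $g_1$ gives $\xi T^2+\zeta\tau^2\lesssim\kappa$. Evaluation at $f_\tau$ gives $\tau^2\lesssim\kappa(\xi T^2+\zeta\tau^2)\lesssim\kappa^2$. So $\kappa\gtrsim\tau\ge\beta$. ∎

### 4.2 Preconditioners that attain the bounds

We now consider the two-patch case. Here $V^{(1)}=X\otimes Y$, and all $g\in Y$ vanish at $1$. We keep $L=\pi_\eta$ and $b_2=\sigma\|\cdot\|^2$ as in [9]. The orthogonal splitting from [9, Lemma 4.1] reads
$$d^{(1)}(u,w)=s(u)+\sigma\|w-Lu\|^2.$$
Together with (1), it shows that
$$s\lesssim b\lesssim\gamma s\qquad\text{implies}\qquad\kappa(P^{(1)}A^{(1)}_{\Delta\Delta})\lesssim\gamma.\tag{12}$$

**Lemma 4.5.** *We have $K\otimes E\lesssim_p\tau\omega\,s$.*

*Proof.* Let $K_W(f):=K(\pi_\eta f)$. By (3), $K\lesssim_pK_W+h^{-2}\Theta$ on $X$, where $h^{-2}=\sigma\tau\rho/\delta\le\sigma\tau\omega$. Also by (3), $K_W\lesssim_pK$ and $K_W\lesssim_p\tau^2M$. So (2) gives
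$$K_W\otimes E\le K_W\otimes(\tau M+\tau^{-1}K)\lesssim_p\tau(K\otimes M+M\otimes K).\qquad∎$$

**Lemma 4.6.** *There is $b\in\mathcal S$ with $s\lesssim b\lesssim\beta^{2/3}s$, and there is $b\in\mathcal S$ with $s\le b\lesssim_p(\beta\omega)^{1/2}s$.*

*Proof.* Let $\gamma:=\beta^{2/3}$. Let $\bar g$ be the mean of $g$ over $(0,\beta^{1/3}\eta)$, and set $G(g):=(g(0)-\bar g)^2$. The Cauchy–Schwarz inequality gives
$$\sigma\bar g^2\le\gamma\tau^2M(g),\qquad\sigma G\le\gamma^2K.$$
We define
$$b:=(K+\gamma\tau^2\Theta)\otimes M+(M+\gamma\Theta)\otimes\big(K+\tfrac\sigma\gamma G\big).\tag{13}$$
Since $\sigma E\le2\sigma G+2\gamma\tau^2M$, we have $s\le2b$. Conversely, by (8), each of the terms $\gamma\tau^2\Theta\otimes M$, $\gamma\Theta\otimes K$ and $\frac\sigma\gamma M\otimes G$ is at most $\gamma s$. Finally, $\sigma\Theta\otimes G\le2\sigma\Theta\otimes E+2\gamma\tau^2\Theta\otimes M\lesssim\gamma s$.

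For the second statement, let $\gamma:=(\beta\omega)^{1/2}$ and
$$b:=(K+\gamma\tau^2\Theta)\otimes\big(M+\tfrac{\beta}{\gamma\tau}E\big)+M\otimes K=s+\gamma\tau^2\,\Theta\otimes M+\tfrac\beta{\gamma\tau}K\otimes E.$$
By (8) and Lemma 4.5, $b\lesssim_p(\gamma+\beta\omega/\gamma)s=2\gamma s$. ∎

**Lemma 4.7.** *There is $b\in\mathcal N$ with $s\lesssim b\lesssim\beta^{1/2}s$, and there is $b\in\mathcal T$ with $s\lesssim_pb\lesssim_p\kappa_{\mathcal T}\,s$.*

*Proof.* We treat two cases together: (I) $\gamma=\beta^{1/2}$, and (II) $\gamma=(\beta\omega)^{1/3}\le\beta^{1/2}$. In case (II), the constants may depend on $p$. Let
$$t:=\tau\gamma^2/\beta\in[1,\tau],\qquad t_-:=\frac{t}{32\gamma},\qquad t_+:=\begin{cases}32\gamma t&\text{in case (I)},\\ \infty&\text{in case (II)}.\end{cases}$$

*The basis.* We split $Y=Y_-\oplus Y_0\oplus Y_+$ according to whether the eigenvalues of $K$ relative to $M$ lie below, in or above $[t_-^2,t_+^2]$. This splitting is orthogonal for both $M$ and $K$. By (2),
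$$E\le2t_-M\ \text{ on }Y_-,\qquad E\le\tfrac{2}{t_+}K\ \text{ on }Y_+,\qquad E\le\min\big\{\tfrac2{t_-}K,\ 2t_+M\big\}\ \text{ on }Y_0.\tag{14}$$
Hence the components of $g_t$ in $Y_\pm$ have modulus at most $\frac14$ at $0$. Normalizing its component in $Y_0$, we obtain $v\in Y_0$ with
$$v(0)=1,\qquad M(v)\le4/t,\qquad K(v)\le4t.$$
Let $Z:=\{g\in Y_0:g(0)=0\}$. Every $u\in X\otimes Y$ has a unique decomposition
$$u=u_-+u_0+u_+,\qquad u_0=u_Z+c\otimes v,$$
with $u_\pm\in X\otimes Y_\pm$, $u_Z\in X\otimes Z$ and $c=u_0(\cdot,0)\in X$. We define
$$b(u):=\gamma|u_-|_1^2+\gamma|u_+|_1^2+|u_Z|_1^2+s(c\otimes v).\tag{15}$$
We complete $v$ to a basis of $Y$ by bases of $Y_-$, $Y_+$ and $Z$ that are orthogonal for both $M$ and $K$. In this basis, $b=K\otimes B_1+M\otimes B_2+\Theta\otimes B_3$ with diagonal matrices $B_i\ge0$. So $b\in\mathcal N$.

*The estimate $s\lesssim b$.* We have $\sigma t_-/\tau^2\le\gamma$ and $\sigma/t_+\le\gamma$. Thus (8) and (14) yield
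$$\sigma(\Theta\otimes E)(u_\pm)\le2\gamma|u_\pm|_1^2.\tag{16}$$
As $s(u_Z)=|u_Z|_1^2$, the triangle inequality gives $s\lesssim b$.

*The estimate $b\lesssim\gamma s$.* By orthogonality, $|u|_1^2=|u_-|_1^2+|u_0|_1^2+|u_+|_1^2$. Since $c$ is the trace of $u-u_--u_+$, (16) gives $\sigma\Theta(c)\lesssim\gamma s(u)$. Moreover, $|u_Z|_1\le|u|_1+|c\otimes v|_1$. It remains to estimate
$$|c\otimes v|_1^2\le4tM(c)+4t^{-1}K(c).$$
By (14), $tM(c)\le64\gamma|u_0|_1^2$. In case (I), (14) also gives $t^{-1}K(c)\le64\gamma|u_0|_1^2$. In case (II), we have $u_+=0$, and Lemma 4.5 and (14) give
$$t^{-1}K(c)\le\tfrac2t(K\otimes E)(u)+\tfrac2t(K\otimes E)(u_-)\lesssim_p\frac{\tau\omega+t_-}{t}\,s(u)\lesssim\gamma s(u),$$
because $\tau\omega/t=\beta\omega/\gamma^2=\gamma$.

*Passage to $\mathcal T$.* In the term $K\otimes B_1$, we replace $K(f)$ by $K(\pi_\eta f)+K(f-\pi_\eta f)$. By (3), this changes $b$ only by factors depending on $p$. The new form, $M$ and $\Theta$ are all diagonal in the basis of $X$ that consists of $L^2$-orthonormal eigenbases of $K$ on $W$ and on its $L^2$-orthogonal complement. Choosing the case with $\gamma=\kappa_{\mathcal T}$ finishes the proof. ∎

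The preceding lemmas combine to our first main result.

**Theorem 4.8.** *Let Assumptions 1 and 2 hold, let $P^{(1)}$ be of the form (5), and let $\kappa_{\mathcal S},\kappa_{\mathcal T}$ be as in (7).*

*(a) For every choice of $L$, $b_2$ and the other blocks of $\mathcal P$, both $\kappa=\kappa(P^{(1)}A^{(1)}_{\Delta\Delta})$ and $\kappa=\kappa(\mathcal{PA})$ satisfy*
$$\kappa\gtrsim\beta\ \text{ for }b\text{ from (6)},\qquad\kappa\gtrsim\kappa_{\mathcal S}\ \text{ for all }b\in\mathcal S,\qquad\kappa\gtrsim\kappa_{\mathcal T}\ \text{ for all }b\in\mathcal N.$$

*(b) In the two-patch case, with $L$ and $b_2$ as in [9], the local condition number $\kappa=\kappa(P^{(1)}A^{(1)}_{\Delta\Delta})$ satisfies $\kappa\eqsim\beta$ for $b$ from (6), and*
$$\inf_{b\in\mathcal S}\kappa\eqsim_p\kappa_{\mathcal S},\qquad\inf_{b\in\mathcal T}\kappa\eqsim_p\kappa_{\mathcal T},\qquad\inf_{b\in\mathcal S}\kappa\lesssim\beta^{2/3},\qquad\inf_{b\in\mathcal N}\kappa\lesssim\beta^{1/2}.$$
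*The same holds for $\kappa(\mathcal{PA})$ if $P^{(1)}$ is suitably scaled, $P^{(2)}=(A^{(2)}_{\Delta\Delta})^{-1}$ and $P_\lambda=F^{-1}$.*

*Proof.* (a) For $b$ from (6), the slices constructed in Lemma 4.2 satisfy $D_*\eqsim D_0$, since $K(f_*)\eqsim K(f_\tau)$. Thus $\sigma\lesssim D_*(g_\tau)\lesssim D_0(g_\tau)\lesssim\kappa\tau$. The other bounds are Lemmas 4.3 and 4.4.

(b) For $b$ from (6), we have $b\le s$. By (2) and (8), $\sigma\Theta\otimes E\le\beta\,\Theta\otimes Q_\tau\le\beta b$. The local statements now follow from (12), Lemmas 4.6 and 4.7, and part (a). For the last statement, we scale $P^{(1)}$ such that $N\le\widetilde A\le\kappa N$. Since $\widetilde B^\top F^{-1}\widetilde B\le\widetilde A$, Lemma 4.1(c) applies with $\mu=1$ and $\gamma=\kappa$. ∎

For fixed $\rho$ and $\delta\eqsim p^2$, we have $\omega\eqsim p$. Then $\kappa_{\mathcal S}\eqsim\beta^{2/3}\eqsim p^{4/3}$ and $\kappa_{\mathcal T}\eqsim\beta^{1/2}\eqsim p$. So the last column of the table in Section 1 follows from the estimates with absolute constants.

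**Remark 4.9.** Fix $p$ and $\delta$, and choose the grids such that $\frac12<\beta\eta\le1$. Then $\rho$ is of order $h^{-1/2}$. The condition number of the solver from [9] is at least of order $h^{-1/2}$, and no $b\in\mathcal N$ brings it below order $h^{-1/4}$. So a bound on $\rho$ has to be added to the hypotheses of [9, Theorem 4.5]. It is needed in the proof of [9, Lemma 4.2], where the approximation error of the neighboring trace space is estimated with $\min\{h_k,h_\ell\}$ in place of $h_\ell$. The experiments in [9] have $\rho\le2$.

## 5 The dependence on the grid size

We return to the preconditioner from [9], given by (4)–(6), and drop Assumption 2. Now $\rho\ge1$ denotes the largest ratio of grid sizes across an edge, and
$$\Lambda:=1+\max_k\log(1/h_k),\qquad\beta':=\delta\rho(1+\log\rho).$$
We use the following known results, in which $e$ is an edge of the unit square. For (F1)–(F3), see [17, Section 4.6] and, for splines, [1, 14].

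- **(F1)** Every $u\in S_h\otimes S_h$ satisfies $\|u-\int u\|_{L^\infty}^2\lesssim_p(1+\log\frac1h)|u|_1^2$.
- **(F2)** If $u\in S_h\otimes S_h$ vanishes at both ends of $e$, then $\|u\|_{H_{00}^{1/2}(e)}\lesssim_p(1+\log\frac1h)|u|_1$.
- **(F3)** Every $f\in S_h^0$ is the trace on $e$ of some $u\in S_h\otimes S_h$ that vanishes on the other edges and satisfies $|u|_1\lesssim_p\|f\|_{H_{00}^{1/2}(e)}$.
- **(F4)** We have $F^{-1}\lesssim\widehat M_{\rm sD}\lesssim_p\Lambda^2F^{-1}$. This is the spectral bound proved for [15, Theorem 4.1], combined with (1).

**Lemma 5.1.** *We have $N\lesssim_p(1+\alpha\Lambda)\widetilde A$, $\ \widetilde A\lesssim_p\beta'N$ and $\widetilde B^\top\widehat M_{\rm sD}\widetilde B\lesssim_p(\Lambda^2+\beta')N$.*

*Proof.* On the primal block, $N=\widetilde A$, and the third estimate follows from (F4). By the triangle inequality, it suffices to consider $\underline x=(\underline u_\Delta,0)$. Let $(u,w)\in V_\Delta^{(k)}$. The map $L_\ell$ is a projection onto $S_{h_\ell}^0$. By the inverse inequality for point values, its $L^2$-norm is $\lesssim_p1$.

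*First estimate.* We have $\|w_\ell-L_\ell u\|=\|L_\ell(w_\ell-u)\|\lesssim_p\|w_\ell-u\|$ on each edge. Since $u$ vanishes at the corners, (F1) gives $\|u\|^2\lesssim_p\Lambda|u|_1^2$ on the patch.

*Second estimate.* On each edge, $\|u-L_\ell u\|\lesssim_p\|u-\pi_{h_\ell}u\|$. So it suffices to prove $\sigma_{k\ell}\|u-\pi_{h_\ell}u\|^2\lesssim_p\beta'|u|_1^2$. The left-hand side vanishes unless $\eta:=h_\ell>h_k$. Let the edge be $\{y=0\}$, and set $f(x):=\eta^{-1}\int_0^\eta u(x,y)\,\mathrm dy$. Then
$$\|u(\cdot,0)-f\|^2+\eta^2\|f'\|^2\lesssim\eta|u|_1^2.$$
By (F1), scaled to the corner squares of side $\eta$, we have $f(0)^2+f(1)^2\lesssim_p(1+\log\rho)|u|_1^2$. We subtract $f(0)(1-x/\eta)_+$ and the analogous term at $x=1$ from $f$, and apply Lemma 2.1(a). This gives $\|u-\pi_\eta u\|^2\lesssim_p\eta(1+\log\rho)|u|_1^2$, as required.

*Third estimate.* Since $j_{k\ell}+j_{\ell k}=(u^{(k)}-u^{(k,\ell)})+(u^{(\ell)}-u^{(\ell,k)})$, the penalty terms in (4) sum to $\lesssim\widetilde A(\underline x)$. For the other terms, we write
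$$j_{k\ell}=u^{(k)}-\pi_{h_k}u^{(\ell)}+\pi_{h_k}(u^{(\ell)}-u^{(\ell,k)}).$$
By (3) and interpolation, $\pi_{h_k}$ is bounded in $H_{00}^{1/2}$, and $\|\cdot\|^2_{H_{00}^{1/2}}\lesssim_ph_k^{-1}\|\cdot\|^2$ on $S^0_{h_k}$. With (F2), we obtain
$$\|j_{k\ell}\|^2_{H_{00}^{1/2}}\lesssim_p\Lambda^2\big(|u^{(k)}|_1^2+|u^{(\ell)}|_1^2\big)+\sigma_{k\ell}\|u^{(\ell)}-u^{(\ell,k)}\|^2.$$
Now (F3) gives $\widehat M_{\rm sD}(\widetilde B\underline x)\lesssim_p\Lambda^2N(\underline x)+\widetilde A(\underline x)$, and the second estimate completes the proof. ∎

**Lemma 5.2.** *Let $\Omega=(0,3)^2$. Let the patch $(2,3)^2$ have grid size $\eta=\rho h$ with $2\le\rho\le1/\eta$, and let the other eight patches have grid size $h$. Then*
$$\nu_{\max}\gtrsim_p\beta'+\Lambda,\qquad\nu_{\min}\lesssim_p(1+\alpha\Lambda)^{-1}.$$

*Proof.* Write $\eta=2^{-m}$, $\rho=2^n$ and $h=2^{-r}$, so that $1\le n\le m$ and $r=m+n$. In coordinates $(x,y)\in(0,1)^2$ measured from a corner of a patch, let
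$$G_i:=(1-2^ix)_+^p(1-2^iy)_+^p,\qquad\chi_I:=\frac1{|I|}\sum_{i\in I}G_i,\qquad I\subseteq\{0,\dots,r\}.$$
These are splines on the fine grid with value $1$ at that corner. We have $\|\nabla G_i\|_{L^\infty}\lesssim_p2^i$ and $\|\nabla G_i\|_{L^1}\lesssim_p2^{-i}$. Hence $|(\nabla G_i,\nabla G_{i'})|\lesssim_p2^{-|i-i'|}$, and $|\chi_I|_1^2\lesssim_p1/|I|$.

*Step 1: $\nu_{\max}\gtrsim_p\beta'$.* On the patch $(1,2)\times(2,3)$, at the corner $(2,2)$, let
$$u:=\chi_{\{m-n+1,\dots,m\}}-\chi_{\{m+1,\dots,r\}}.$$
This function vanishes at all corners. The vector $\underline x$ representing $(u,Lu)$ satisfies $N(\underline x)=|u|_1^2\lesssim_p1/n$. Consider the edge shared with the coarse patch. At distances between $\eta/2$ and $\eta$ from the corner, $u-L_\ell u$ agrees with a polynomial of degree $p$ whose value at the corner is $1$. By equivalence of norms and scaling, $\|u-L_\ell u\|^2\gtrsim_p\eta$. So $\widetilde A(\underline x)\gtrsim_p\delta\rho$, and Lemma 4.1(a) gives the claim.

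*Step 2: the bound on $\nu_{\min}$.* Let $\phi\in V$ be the continuous function that equals $\chi_{\{0,\dots,r\}}$ on the four patches around $(1,1)$, with coordinates measured from that point, and vanishes elsewhere. Its vector $\underline x=(\underline u_\Delta,\underline u_\Pi)$ lies in $\ker\widetilde B$. With $\psi:=\Psi\underline u_\Pi$, we have
$$A(\psi)\le\widetilde A(\underline x)\lesssim_p1/\Lambda.\tag{17}$$
The local problem on the central patch is invariant under rotation by a right angle. The four rotated copies of $\psi$ on this patch add up to the minimal-energy extension of the corner values $1$, which is the constant $1$. Hence $\psi$ has mean $\frac14$ there.

The mean of $\phi$ on this patch is at most $\frac1{3(r+1)}\le\frac16$. So $u_\Delta=\phi-\psi$ has $L^2$-norm at least $\frac1{12}$ on a floating patch, and $N(\underline x)\ge\alpha/144$. Lemma 4.1(b) gives $\nu_{\min}\lesssim_p1/(\alpha\Lambda)$. Applied to a function that vanishes on all patch boundaries, it also gives $\nu_{\min}\le1$.

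*Step 3: $\nu_{\max}\gtrsim_p\Lambda$.* Let $\Omega^{(k)}=(0,1)\times(1,2)$. Let $e$ be its edge shared with the central patch, and $e'$ its edge shared with $(0,1)^2$. For $0\le i<r$, let $m_i$ and $m_i'$ be the means over the parts of $e$ and $e'$ at distances between $2^{-i-1}$ and $2^{-i}$ from $(1,1)$. The scaled trace and Poincaré inequalities on dyadic quarter annuli give, for $v\in H^1(\Omega^{(k)})$,
$$\sum_i(m_iv-m_i'v)^2\lesssim|v|_1^2,\qquad\Big(m_iv-\int v\Big)^2\lesssim(i+1)|v|_1^2.\tag{18}$$
The second estimate follows by telescoping. It holds likewise for $m_i'$, and on the patches across $e$ and $e'$.

By (17) and Friedrichs' inequality, the means of $\psi$ over $\Omega^{(k)}$ and $(0,1)^2$ have modulus $\lesssim_p\Lambda^{-1/2}$. By the penalty terms in (17), passing from a trace of $\psi$ to the adjacent artificial interface changes $m_i$ or $m_i'$ by $\lesssim_p(2^{i+1}h/\Lambda)^{1/2}\le\Lambda^{-1/2}$. Since $\psi$ has mean $\frac14$ on the central patch, the function $\mathcal H_k$ that (4) associates with $(0,\underline u_\Pi)$ satisfies
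$$\big|m_i\mathcal H_k-m_i'\mathcal H_k+\tfrac14\big|\lesssim_p\big((i+1)/\Lambda\big)^{1/2}.$$
The left-hand side is thus at most $\frac18$ for $i+1\le c_p\Lambda$, with some $c_p>0$.

If $c_p\Lambda\ge1$, the first estimate in (18) gives $|\mathcal H_k|_1^2\gtrsim_p\Lambda$. Since $N(0,\underline u_\Pi)=A(\psi)$, Lemma 4.1(a), (4) and (17) yield $\nu_{\max}^2\gtrsim_p\Lambda^2$. If $c_p\Lambda<1$, the claim follows from Step 1. ∎

Lemmas 4.1(c), 5.1 and 5.2 prove our second main result.

**Theorem 5.3.** *In the setting of Section 2.1, the preconditioner from [9] with mass weight $0<\alpha\le1$ satisfies*
$$\kappa(\mathcal{PA})\lesssim_p(1+\alpha\Lambda)\big(\Lambda+\delta\rho(1+\log\rho)\big),$$
*independently of the number of patches. For the configurations of Lemma 5.2, the reverse inequality holds as well.*

**Remark 5.4.** Step 2 shows that, for $\alpha=1$, the local equivalence $P^{(k)}\eqsim(A_{\Delta\Delta}^{(k)})^{-1}$ stated in [9, (23)] loses a factor $\Lambda$ on floating patches. The final bound in [9] nevertheless holds in our setting for bounded $\delta$ and $\rho$. The reason is that only the square root of the factor $\Lambda^2$ from (F4) enters the spectrum of the saddle point system.

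## 6 Conclusions

Under Assumption 2, no local preconditioner of the form (5) whose patch matrix is diagonal in a tensor-product basis is robust in the spline degree, the penalty parameter or the grid ratio. The choice from [9] can still be improved by a power of these parameters. In the two-patch case, the form (13) lowers the condition number from $\delta\rho$ to at most order $(\delta\rho)^{2/3}$, and it only changes the univariate matrices passed to the FD method. The form (15) reaches $(\delta\rho)^{1/2}$ with one additional univariate solve. For the original multi-patch solver, the weight $\alpha=1/\Lambda$ saves one logarithm at no cost, and no smaller weight saves more.

Our bounds concern condition numbers rather than iteration counts. They do not cover solvers outside the class $\mathcal N$. For example, a capacitance matrix correction in the sense of [3] inverts $d^{(k)}$ exactly, at the price of a dense matrix on all interface unknowns. We have not determined the optimal exponents for patches with several coarser neighbors or for non-nested grids. It also remains open whether the order $p$, which is attained in $\mathcal N$, is attained in the smaller class $\mathcal T$.
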